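\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Crit}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Parallel SGD: Which minimum does averaging select?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $M$ workers run SGD on a non-convex objective and average their models every $K$ steps. We determine where the average settles, in the limit of small step size $\alpha$ with $\tau=\alpha K$ fixed. We assume a smooth dissipative objective with finitely many regular critical components, and non-degenerate Gaussian gradient noise. Under further smoothness assumptions, short phases give every critical point the same exponential weight as mini-batch SGD, even when the noise covariance depends on the model. For constant isotropic noise we find the exact worst-case threshold. On $L$-smooth, $\rho$-weakly convex objectives, the average concentrates on the global minimizers whenever
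\[
\tau\le\frac1{2L}\log\Big(1+\frac L\rho\Big).
\]
For every larger $\tau$ and every $M\ge2$, there is a double well in the same class on which it concentrates on the worse minimum. For long phases and the same noise, we give geometric conditions under which a wide, shallow minimum is exponentially more likely than a narrow, deep one. The two are compared by depth times width.
\end{abstract}

\section{Introduction}

A common way to parallelize stochastic gradient descent (SGD) is to let $M$ workers run independently for a \emph{phase} of $K$ steps, replace their models by the average, and repeat. The case $K=1$ is \emph{mini-batch averaging}. \citet{zhang2016} asked how large $K$ can be. They noted that it has no effect on quadratics with a common Hessian. They also showed, on a double well with Gaussian gradient noise and on larger examples, that it matters greatly when there are several optima. Their explanation was that frequent averaging keeps the workers in one basin. This leaves a basic question open: \emph{which} basin?

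Most later theory does not address this question. It bounds suboptimality on convex problems \citep{stich2019,woodworth2020,woodworth2021} or the gradient norm on non-convex ones \citep{zhou2018,yu2019}, and a small gradient does not distinguish one minimum from another. Yet experiments suggest that local steps change the solution that is found \citep{lin2020}. \citet{gu2023} explain such an effect inside one connected manifold of minimizers, by deriving a slow drift along it. For separate wells, \citet{chatterjee2022} give an informal escape-time argument that periodic averaging favors wide minima. For a single worker, \citet{azizian2024} determine the long-run distribution by large deviations, under more general noise than we allow.

We determine the long-run distribution of the averaged model on the exponential scale. We use Gaussian noise and let $\alpha\to0$ with $\tau=\alpha K$ fixed, which is the scaling of \citet{gu2023}. Under the assumptions of Section~\ref{sec:form}, our contributions are as follows.
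\begin{itemize}
\item \textbf{Short phases match mini-batch averaging.} Suppose the objective and the noise covariance are sufficiently smooth, and are respectively quadratic and constant far from the origin. Then there is a positive phase length, independent of $M$, below which both methods assign the same exponent to every critical point (Theorem~\ref{thm:short}).
\item \textbf{There is an exact critical phase length.} For isotropic noise and $L$-smooth, $\rho$-weakly convex objectives, global minimizers are selected for all $K\le\log(1+L/\rho)/(2\alpha L)$. The constant cannot be improved for any $M\ge2$ (Theorem~\ref{thm:sharp}).
\item \textbf{Long phases favor wide minima.} For isotropic noise, in any dimension, we give conditions under which averaging abandons a narrow minimum for a wide one, however deep the narrow one is (Theorem~\ref{thm:wide}).
\end{itemize}

All three results concern the cheapest way for noise to move the average over a barrier. In short phases the workers must climb together. In long phases it is cheaper for a few to cross and then pull the others over at the next averaging step. A related loss of synchrony occurs in continuously coupled bistable diffusions \citep{berglund2007}, and \citet{baldassi2016} couple replicas deliberately in order to find wide minima. Our reduction to a variational problem adapts the theory of \citet{freidlin2012} and its discrete-time form \citep{kifer1990}, using the backward minimizing sequences of weak KAM theory. The new part is the analysis of that problem for model averaging.

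\section{Formulation}
\label{sec:form}

We minimize $f:\R^n\to\R$, with minimum value $f^*$ and critical set $\Crit=\{w:\nabla f(w)=0\}$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $\nabla f$ is $L$-Lipschitz, and $\ip{\nabla f(w)}{w}\ge a_0\|w\|^2-b_0$ for some $a_0,b_0>0$.
\item[(A2)] $\Crit$ has finitely many connected components. Any two points of a component are joined by a Lipschitz path inside it.
\item[(A3)] A gradient sample at $w$ is $\nabla f(w)+\Sigma(w)^{1/2}\xi$, with $\xi$ standard Gaussian. The covariance $\Sigma$ is Lipschitz, and $\sigma_-^2\mathrm{Id}\preceq\Sigma(w)\preceq\sigma_+^2\mathrm{Id}$ with $\sigma_->0$.
\end{itemize}
Assumption (A2) allows degenerate saddles and manifolds of minimizers. We call the noise \emph{isotropic} if $\Sigma\equiv\sigma^2\mathrm{Id}$.

\textbf{Parallelization.} In phase $t$, all workers start from $w_{i0}=X_t$ and use independent noise to compute
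\[
w_{ik}=w_{i(k-1)}-\alpha\big(\nabla f(w_{i(k-1)})+\Sigma(w_{i(k-1)})^{1/2}\xi_{ik}\big),\qquad k=1,\dots,K.
\]
The next phase starts from $X_{t+1}=\frac1M\sum_iw_{iK}$. We fix $M$ and $\tau>0$, set $\alpha=\tau/K$, and let $K\to\infty$. For small $\alpha$ the Markov chain $(X_t)$ has a unique stationary law $\pi_\alpha$.

\begin{definition}
The \emph{exponent} $W_{\tau,M}$ is the large-deviation rate function of $\pi_\alpha$. That is, for open $O$ and closed $Z$,
\[
\liminf_{\alpha\to0}\alpha\log\pi_\alpha(O)\ge-\inf_OW_{\tau,M},\qquad
\limsup_{\alpha\to0}\alpha\log\pi_\alpha(Z)\le-\inf_ZW_{\tau,M}.
\]
\end{definition}

Informally, $\pi_\alpha(dw)\approx e^{-W_{\tau,M}(w)/\alpha}dw$. The exponents below are continuous and have compact sublevel sets. So all but an exponentially small part of the mass lies in any given neighborhood of their zeros.

\subsection{The Cost of Moving the Average}

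The \emph{action} of an absolutely continuous path $\gamma$ is
\[
S(\gamma)=\int\ell(\gamma,\dot\gamma)\,dt,\qquad
\ell(w,v)=\tfrac12\big\|\Sigma(w)^{-1/2}(v+\nabla f(w))\big\|^2 .
\]
For paths $\gamma_1,\dots,\gamma_M$ on $[0,\tau]$, let $\bar\gamma$ be their mean. The cost of moving the average from $x$ to $y$ in one phase, and in any number of phases, is
\begin{align*}
I(x,y)&=\inf\Big\{\sum_{i=1}^MS(\gamma_i):\ \gamma_i(0)=x\text{ for all }i,\ \ \bar\gamma(\tau)=y\Big\},\\
V(x,y)&=\inf\Big\{\sum_{k=1}^NI(x_{k-1},x_k):\ N\ge1,\ x_0=x,\ x_N=y\Big\}.
\end{align*}

\begin{proposition}
\label{prop:law}
The exponent $W=W_{\tau,M}$ exists, is continuous, has compact sublevel sets, and satisfies
\begin{equation}
\label{eq:rep}
W(y)=\min_{c\in\Crit}\,[W(c)+V(c,y)].
\end{equation}
Its restriction to $\Crit$ is the only function that is constant on components, has minimum $0$, and satisfies
\begin{equation}
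\label{eq:balance}
\min_{c\in A,\,c'\in B}[W(c)+V(c,c')]=\min_{c\in A,\,c'\in B}[W(c')+V(c',c)]
\end{equation}
for every partition of $\Crit$ into two non-empty unions of components $A$ and $B$.
\end{proposition}

The proof is in Appendix~\ref{app:law}. Equation~\eqref{eq:balance} expresses that the chain passes from $A$ to $B$ as often as it passes back.

A path can wait at a critical point $c$ for free. Hence, when $M=1$, $V(c,y)$ equals the infimum $V_1(c,y)$ of $S$ over paths of any duration from $c$ to $y$. The exponent $W_1$ of a single worker therefore does not depend on $\tau$. Mini-batch averaging is a single worker with covariance $\Sigma/M$, so its exponent is $MW_1$.

\subsection{Short Phases}

\begin{theorem}
\label{thm:short}
Suppose also that $f\in C^3$, that $\Sigma\in C^2$, and that outside some ball $f$ is quadratic and $\Sigma$ is constant. For every ball $\mathcal B\supset\Crit$ there is $\tau_0>0$ such that
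\[
W_{\tau,M}=MW_1\quad\text{on }\mathcal B,\qquad\text{for all }\tau\le\tau_0\text{ and all }M\ge1.
\]
\end{theorem}

The proof is in Appendix~\ref{app:short}. The identity is exact, with no error term in $\tau$. Thus one can skip order $1/\alpha$ averaging steps in a row and leave every exponent in $\mathcal B$ unchanged. Any preference of short phases for flatter minima, beyond that of mini-batch averaging, must be sub-exponential. This is consistent with the drift found by \citet{gu2023}, which acts within a component, where the exponent is constant.

\subsection{The Critical Phase Length}

For isotropic noise we can say exactly how short is short enough. Recall that $f$ is \emph{$\rho$-weakly convex} if $f+\frac\rho2\|\cdot\|^2$ is convex. For $0\le\rho\le L$ define
\[
\tau^*=\frac1{2L}\log\Big(1+\frac L\rho\Big),
\]
with $\tau^*=\infty$ when $\rho=0$.

\begin{theorem}
\label{thm:sharp}
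Let $\Sigma\equiv\sigma^2\mathrm{Id}$.
\begin{itemize}
\item[(a)] If $f$ is $\rho$-weakly convex and $\tau\le\tau^*$, then for every $M\ge1$,
\begin{equation}
\label{eq:gibbs}
W_{\tau,M}(w)=\frac{2M}{\sigma^2}\,(f(w)-f^*)\qquad\text{for all }w\in\R^n.
\end{equation}
In particular, $\pi_\alpha$ concentrates on the global minimizers.
\item[(b)] Let $0<\rho\le L$, $\tau>\tau^*$, $M\ge2$ and $\Delta>0$. There is a $\rho$-weakly convex $f:\R\to\R$ that satisfies (A1) and (A2) with this $L$, and has a local minimum $b$ with $f(b)=f^*+\Delta$, such that $b$ is the only zero of $W_{\tau,M}$.
\item[(c)] If $f\in C^2$ is not convex and $M\ge2$, then \eqref{eq:gibbs} fails for all sufficiently large $\tau$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The threshold does not depend on the dimension, the noise level or the number of workers. Parts (a) and (c) show that, among $C^2$ objectives and with $M\ge2$, the law \eqref{eq:gibbs} holds for every phase length if and only if $f$ is convex.

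The threshold comes from comparing two quantities. Suppose the workers end a phase with total squared deviation $d^2$ from their mean, and take $\sigma=1$. Averaging can raise $2\sum_if(w_i)$ by up to $\rho d^2$ at no cost. Creating that deviation costs at least $Ld^2/(e^{2L\tau}-1)$ beyond the cost of climbing. The two are equal at $\tau^*$.

\subsection{Long Phases and Wide Minima}

Theorem~\ref{thm:sharp}(b) shows that longer phases can change the selected minimum. We now describe the direction of the change. Let $a\ne b$ be critical points at distance $D$, with the following geometry. The objective may have other wells too.
\begin{itemize}
\item[(G1)] \emph{The well at $a$ has depth $H_a$ and width $r<D$ in the direction of $b$.} There is a critical point $s$ with $f(s)-f(a)=H_a$, from which one gradient flow line descends to $a$ and another to $b$. The gradient flow converges to $b$ from every point of the segment $[a,b]$ that is farther than $r$ from $a$.
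\item[(G2)] \emph{The well at $b$ has width at least $R$ and depth at least $H_b=\mu R^2/2$.} We have $\ip{\nabla f(w)}{w-b}\ge\mu\|w-b\|^2$ for $\|w-b\|\le R$, where $\mu,R>0$.
\item[(G3)] \emph{The landscape is confining on the scale $D$.} We have $\ip{\nabla f(w)}{w-b}\ge\frac{H_b}{4D}\|w-b\|$ for $\|w-b\|\ge2D$.
\end{itemize}

\begin{theorem}
\label{thm:wide}
Let $\Sigma\equiv\sigma^2\mathrm{Id}$ and assume (G1)--(G3). For every $M\ge1$,
\[
\liminf_{\tau\to\infty}\big[W_{\tau,M}(a)-W_{\tau,M}(b)\big]\ \ge\ \frac{M}{8\sigma^2D}\Big(H_bR-16H_a\Big(r+\frac DM\Big)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:wide}. If the right side is positive and phases are long, a neighborhood of $a$ has exponentially small probability. This can happen when $a$ is the unique global minimizer and $H_a/H_b$ is as large as we like, provided that its well is narrow and there are enough workers. On such an objective, Theorem~\ref{thm:sharp}(a) shows that short phases select $a$. Changing only the averaging rate therefore reverses the preference between $a$ and $b$.

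Width enters because a worker that reaches $b$ moves the average by $D/M$. About $Mr/D$ workers are then enough to pull the average out of the well at $a$, and each pays for the depth once. Under mini-batch averaging all $M$ workers must pay.

\section{Conclusions}

In the small-step limit with Gaussian noise, the averaging rate affects the choice of minimum through a transition. Short phases reproduce the exponents of mini-batch averaging exactly. For isotropic noise this lasts, in the worst case, up to $\tau^*$ and no further, and long phases can trade depth for width.

Our results concern the stationary law, with $M$, $n$ and $\tau$ fixed before $\alpha\to0$. They do not bound the time needed to approach that law. They also do not cover non-Gaussian noise, unbounded covariance, or the random phase lengths considered by \citet{zhang2016}. Finding the critical phase length for a given anisotropic covariance is a natural next problem.

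\appendix

\section{Proof of Proposition~\ref{prop:law}}
\label{app:law}

Here constants $C$ may depend on $f$, $\Sigma$, $\tau$ and $M$, but not on $\alpha$. Let $\varphi$ be the time-$\tau$ map of the gradient flow $\dot w=-\nabla f(w)$. By (A1), $f$ is coercive and $\Crit$ is compact. The limit set of the flow from a point $x$ is a connected subset of $\Crit$. We say that $x$ is \emph{attracted} to the component containing it.

\textbf{Properties of the costs.} Add to each worker's path the affine function equal to $x'-x$ at time $0$ and to $y'-y$ at time $\tau$. Since $\nabla f$ and $\Sigma^{-1/2}$ are Lipschitz, this gives
\[
\sqrt{I(x',y')}\le(1+C\delta)\sqrt{I(x,y)}+C\delta,\qquad\delta=\|x-x'\|+\|y-y'\|.
\]
Hence $I$ and $V$ are finite and continuous. We have $I(x,\varphi(x))=0$, so this bound and Gronwall's inequality give
\begin{equation}
\label{eq:quad}
C^{-1}\|y-\varphi(x)\|^2\le I(x,y)\le C\|y-\varphi(x)\|^2 .
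\end{equation}
Cutting a Lipschitz path in $\Crit$ into $N$ equal parts gives a chain of cost $O(1/N)$. So $V$ vanishes between any two points of a component, and $f$ is constant on each component. By continuity, $V(x,c)=0$ whenever $x$ is attracted to the component of $c$. Finally, $V$ satisfies the triangle inequality.

\textbf{Tightness.} By (A1), $\|w-\alpha\nabla f(w)\|^2\le(1-a_0\alpha)\|w\|^2+C\alpha$ for small $\alpha$. Let $Y(w)=\exp(\kappa\|w\|^2/\alpha)$, with $\kappa=a_0/(4\sigma_+^2)$. A Gaussian integral shows that one SGD step from $w$ to $w'$ satisfies
\[
\E[Y(w')\mid w]\le e^C\,Y(w)^{1-a_0\alpha/2}.
\]
By Jensen's inequality, $\log\E Y(w')\le(1-a_0\alpha/2)\log\E Y(w)+C$. Averaging does not increase $\E Y$, because $Y$ is convex and the workers are identically distributed. Starting from any fixed bounded set, we therefore have
\begin{equation}
\label{eq:moment}
\E Y(w_{ik})\le e^{C/\alpha}\quad\text{at all times.}
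\end{equation}
The chain $(X_t)$ is Feller, so it has a stationary law $\pi_\alpha$ that obeys the same bound. This law is unique because the transition density is positive. The bound makes the family $(\pi_\alpha)$ exponentially tight.

\textbf{One phase.} We use Theorem~6.3.3 of \citet{dupuis1997}, in the following form. Let $Z_{k+1}=Z_k+\alpha v_k$. Suppose that the conditional law of $v_k$ depends only on $Z_k$, is weakly continuous in $Z_k$, and has full support. Suppose also that its log moment generating function, at each fixed argument, is bounded above uniformly in $Z_k$. Then the interpolated paths satisfy a large deviation principle (LDP) at speed $1/\alpha$, uniformly over starting points in compact sets. The Lagrangian is the Legendre transform of that function.

Apply this to the $M$ workers jointly, after replacing $\nabla f$ by a bounded Lipschitz field that agrees with it on a ball of radius $R_0$. We can remove the truncation by letting $R_0\to\infty$. Indeed, by \eqref{eq:moment}, some iterate leaves the ball with probability at most $MKe^{(C-\kappa R_0^2)/\alpha}$, and paths of bounded action are bounded by Gronwall's inequality. By the contraction principle, whenever $x_\alpha\to x$, the law of $X_1$ given $X_0=x_\alpha$ satisfies an LDP with rate $I(x,\cdot)$.

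\textbf{Subsequential limits.} By exponential tightness, every sequence of step sizes has a subsequence along which $\pi_\alpha$ satisfies an LDP \citep[Lemma~4.1.23]{dembo1998}. Its rate $W$ has compact sublevel sets and minimum $0$. We will show that $W$ has the stated properties and that they determine it. The full LDP then follows.

Let $X_0\sim\pi_\alpha$. Apply the one-phase LDP and the continuity of $I$ on products of small balls. Together with exponential tightness, this shows that $(X_0,X_1)$ satisfies an LDP with rate $W(x)+I(x,y)$, which has compact sublevel sets. Both marginals are $\pi_\alpha$, so
\begin{equation}
\label{eq:fixed}
W(y)=\min_x\,[W(x)+I(x,y)].
\end{equation}
Thus $W$ is finite and upper semicontinuous. Being a rate function, it is also lower semicontinuous, and so it is continuous. Iterating \eqref{eq:fixed} gives $W(y)\le W(x)+V(x,y)$. In particular, $W$ is constant on each component of $\Crit$.

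\textbf{Tracing back.} Given $y_0$, let $y_{j+1}$ attain the minimum in \eqref{eq:fixed} for $y=y_j$. The values $W(y_j)$ are non-increasing, so the sequence is bounded and $\sum_jI(y_{j+1},y_j)<\infty$. By \eqref{eq:quad}, $\|y_j-\varphi(y_{j+1})\|\to0$.

Some limit point $c$ of the sequence is critical. Otherwise $f(y_{j+1})-f(\varphi(y_{j+1}))$ would eventually be bounded below by a positive constant, and $f(y_j)$ would tend to infinity. Now pass to the limit in $W(y_j)+V(y_j,y_0)\le W(y_0)$ to get
\begin{equation}
\label{eq:trace}
W(c)+V(c,y_0)\le W(y_0).
\end{equation}
This proves \eqref{eq:rep}. It also shows that $\min_\Crit W=0$.

\begin{lemma}
\label{lem:trap}
Let $O$ be a non-empty bounded open set with $\varphi(\bar O)\subset O$. There are a critical point $c\in O$ and a point $y\notin O$ such that
\[
W(c)+V(c,y)\le W(x)+V(x,x')\qquad\text{for all }x\notin\bar O,\ x'\in\bar O .
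\]
\end{lemma}

\begin{proof}
Let $F$ be the minimum of $W(y_0)+I(y_0,y)$ over $y_0\in\bar O$ and $y\notin O$, and fix a minimizing pair. By stationarity, the events $\{X_0\in O,X_1\notin O\}$ and $\{X_0\notin O,X_1\in O\}$ have the same probability. Apply the LDP upper bound to the first and the lower bound to the second. Using the continuity of $I$, we get
\begin{equation}
\label{eq:flux}
F\le W(x)+I(x,x')\qquad\text{for all }x\notin\bar O,\ x'\in\bar O .
\end{equation}
Every chain from outside $\bar O$ to $\bar O$ contains such a step. So \eqref{eq:flux} also holds with $V$ in place of $I$.

Since $\varphi(y_0)\in O$, we have $I(y_0,y)>0$, and hence $W(y_0)<F$. Trace back from $y_0$. If $y_j\in\bar O$ and $y_{j+1}\notin\bar O$, then \eqref{eq:flux} gives $F\le W(y_j)\le W(y_0)$, a contradiction. So the sequence stays in $\bar O$, and its critical limit point $c=\varphi(c)$ lies in $O$. By \eqref{eq:trace}, $W(c)+V(c,y)\le F$.
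\end{proof}

\textbf{Balance.} Write $F_W(A,B)$ for the left side of \eqref{eq:balance}, so that the right side is $F_W(B,A)$. Suppose that $F_W(A,B)<F_W(B,A)$, and define
\[
Q(y)=\min_{c\in B}\,[W(c)+V(c,y)].
\]
This function is continuous and constant on components. It satisfies $Q\ge W$ and $Q\circ\varphi\le Q$. Choose $\lambda$ strictly between $F_W(A,B)$ and $F_W(B,A)$, and different from the finitely many values of $Q$ on $\Crit$. Let $O=\{Q+\delta f<\lambda\}$, with $\delta>0$ small. Then $O$ is bounded and open, and its boundary contains no critical point. Since $\varphi$ strictly decreases $f$ outside $\Crit$, we have $\varphi(\bar O)\subset O$.

On $A$ we have $Q\ge F_W(B,A)>\lambda$, so $A$ is disjoint from $\bar O$. Let $(x,x')\in A\times B$ attain $F_W(A,B)$. Then $Q(x')\le W(x')\le F_W(A,B)$, so $x'\in O$. Lemma~\ref{lem:trap} now gives $c\in B$ and $y\notin O$ with $W(c)+V(c,y)\le F_W(A,B)$. But the compact set $\{Q\le F_W(A,B)\}$ lies inside $O$ when $\delta$ is small, and it contains $y$. This is a contradiction. Exchanging $A$ and $B$ completes the proof of \eqref{eq:balance}.

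\textbf{Uniqueness.} Let $W'$ be another function on $\Crit$ that is constant on components and satisfies \eqref{eq:balance}. Let $A$ be the set where $W-W'$ takes its least value $m$, and let $B=\Crit\setminus A$. If $B$ were non-empty, we would have
\[
F_W(A,B)=F_{W'}(A,B)+m=F_{W'}(B,A)+m<F_W(B,A),
\]
contradicting \eqref{eq:balance}. So $W-W'$ is constant. The normalization fixes $W$ on $\Crit$, and \eqref{eq:rep} fixes it everywhere. \qed

\section{Proof of Theorem~\ref{thm:short}}
\label{app:short}

By Proposition~\ref{prop:law}, it suffices to prove that $V(c,y)=MV_1(c,y)$ for $c\in\Crit$ and $y\in\mathcal B$. Sending all workers along the same path gives $V\le MV_1$. For the other inequality, we show that the mean path costs no more than the average worker does. In this appendix constants do not depend on $M$ or on $\tau\le1$.

Consider workers' paths over several phases that take the average from $c$ to $y$. We may assume that their total action is at most $M(V_1(c,y)+1)\le CM$. Let $u_i=\dot\gamma_i+\nabla f(\gamma_i)$ and $q=\frac1M\sum_i\|\gamma_i\|^2$. Within a phase, (A1) gives
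\[
\dot q\le-a_0q+2b_0+\frac1{a_0M}\sum_i\|u_i\|^2 .
\]
The last term has total integral at most $C$, and averaging does not increase $q$. So $q\le C$ at all times. Since $\nabla f$ grows at most linearly, in each phase we have
\begin{equation}
\label{eq:speed}
\int_0^\tau\|\dot{\bar\gamma}\|^2dt\le\int_0^\tau\frac1M\sum_i\|\dot\gamma_i\|^2dt\le C .
\end{equation}

The assumptions on $f$ and $\Sigma$ give the global bounds
\[
\partial_v^2\ell\succeq\sigma_+^{-2}\mathrm{Id},\qquad
\|\partial_w\partial_v\ell\|\le C(1+\|v\|),\qquad
\|\partial_w^2\ell\|\le C(1+\|v\|^2).
\]
For points $w_i$ and velocities $v_i$ with means $\bar w$ and $\bar v$, write $\Var(w)=\frac1M\sum_i\|w_i-\bar w\|^2$, and similarly $\Var(v)$. Strong convexity in $v$ gives
\[
\ell(w_i,v_i)\ge\ell(w_i,\bar v)+\ip{\partial_v\ell(w_i,\bar v)}{v_i-\bar v}+\frac{\|v_i-\bar v\|^2}{2\sigma_+^2}.
\]
Average this over $i$. The first term on the right contributes at least $\ell(\bar w,\bar v)-C(1+\|\bar v\|^2)\Var(w)$. In the second we may subtract $\partial_v\ell(\bar w,\bar v)$, because the vectors $v_i-\bar v$ sum to zero. It then contributes at least $-C(1+\|\bar v\|)\sqrt{\Var(w)\Var(v)}$. By Young's inequality,
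\[
\frac1M\sum_i\ell(w_i,v_i)\ge\ell(\bar w,\bar v)+\frac{\Var(v)}{4\sigma_+^2}-C(1+\|\bar v\|^2)\Var(w).
\]
The workers start each phase together, so $\Var(\gamma(t))\le\tau\int_0^\tau\Var(\dot\gamma)$ throughout the phase. Integrating and using \eqref{eq:speed}, we obtain
\[
\frac1M\sum_iS(\gamma_i)\ge S(\bar\gamma)+\Big(\frac1{4\sigma_+^2}-C\tau\Big)\int_0^\tau\Var(\dot\gamma)\,dt .
\]
For $\tau\le\tau_0=\min\{1,(4C\sigma_+^2)^{-1}\}$ the last term is non-negative. The mean paths of successive phases form one continuous path from $c$ to $y$. Summing over phases gives $V(c,y)\ge MV_1(c,y)$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

All actions and exponents scale as $\sigma^{-2}$, so we set $\sigma=1$. Let $\Phi=2Mf$. Expanding the square gives, for a path on $[0,\tau]$,
\begin{equation}
\label{eq:reverse}
S(\gamma)=2f(\gamma(\tau))-2f(\gamma(0))+\tfrac12\int_0^\tau\|\dot\gamma-\nabla f(\gamma)\|^2dt .
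\end{equation}
Sending all workers up a gradient line gives $I(\varphi(y),y)\le\Phi(y)-\Phi(\varphi(y))$. By iteration and continuity, for every $\tau$ and $M$,
\begin{equation}
\label{eq:ascent}
\Phi(c)+V(c,y)\le\Phi(y)\qquad\text{if $y$ is attracted to the component of $c$.}
\end{equation}
The next lemma is the source of the threshold.

\begin{lemma}
\label{lem:energy}
Let $U\in C^1$ be $\nu$-weakly convex, where $\nu(e^{2L\tau}-1)\le L$. Suppose that $\ip{\nabla U}{\nabla f-\nabla U}\ge0$ and that $g=2\nabla U-\nabla f$ is $L$-Lipschitz. Then any paths $\gamma_1,\dots,\gamma_M$ on $[0,\tau]$ that start at a common point $x$ satisfy
\[
\sum_iS(\gamma_i)\ge2M\big(U(\bar\gamma(t))-U(x)\big)\qquad\text{for all }t\le\tau .
\]
In particular, $V(x,y)\ge2M(U(y)-U(x))$.
\end{lemma}

\begin{proof}
For every velocity $v$,
\[
\tfrac12\|v+\nabla f\|^2=\tfrac12\|v-g\|^2+2\ip{\nabla U}{v}+2\ip{\nabla U}{\nabla f-\nabla U}.
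\]
With $u_i=\dot\gamma_i-g(\gamma_i)$, it follows that
\[
S(\gamma_i)\ge2U(\gamma_i(t))-2U(x)+\tfrac12\int_0^t\|u_i\|^2 .
\]
Let $z$ solve $\dot z=g(z)$ with $z(0)=x$. By the Gronwall and Cauchy--Schwarz inequalities,
\[
\|\gamma_i(t)-z(t)\|^2\le\Big(\int_0^te^{L(t-t')}\|u_i(t')\|\,dt'\Big)^2\le\frac{e^{2L\tau}-1}{2L}\int_0^t\|u_i\|^2 .
\]
Hence
\[
S(\gamma_i)\ge2U(\gamma_i(t))+\nu\|\gamma_i(t)-z(t)\|^2-2U(x).
\]
The function $2U+\nu\|\cdot-z(t)\|^2$ is convex and is at least $2U$. Sum over $i$ and apply Jensen's inequality.
\end{proof}

\textbf{Part (a).} The condition $\tau\le\tau^*$ is exactly $\rho(e^{2L\tau}-1)\le L$. So Lemma~\ref{lem:energy} applies with $U=f$. Consider any sequence of phases starting at $x$, with mean path $\Gamma$. Summing the lemma over the phases up to any given time shows that
\begin{equation}
\label{eq:height}
\Phi(x)+\text{total action}\ \ge\ \max_\Gamma\Phi .
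\end{equation}

We check that $\Phi$ satisfies \eqref{eq:balance}. Let $h$ be the infimum of $\max_\Gamma\Phi$ over continuous paths $\Gamma$ from $A$ to $B$. By \eqref{eq:height}, $F_\Phi(A,B)\ge h$.

For the converse, let $Z_A$ be the closure of the set of points attracted to a component of $A$, and define $Z_B$ in the same way. These closed sets cover $\R^n$, and any path $\Gamma$ from $A$ to $B$ meets both. By connectedness, $\Gamma$ contains a point $y\in Z_A\cap Z_B$. There are finitely many components and $V$ is continuous. So \eqref{eq:ascent} gives $c\in A$ with $\Phi(c)+V(c,y)\le\Phi(y)$, and there is $c'\in B$ with $V(y,c')=0$. Therefore $F_\Phi(A,B)\le\Phi(y)\le\max_\Gamma\Phi$.

We conclude that $F_\Phi(A,B)=h$, which is symmetric in $A$ and $B$. By Proposition~\ref{prop:law}, $W=\Phi-\min\Phi$ on $\Crit$. By \eqref{eq:ascent} and \eqref{eq:height}, $\min_{c\in\Crit}[\Phi(c)+V(c,y)]=\Phi(y)$ for all $y$. Equation~\eqref{eq:rep} now gives \eqref{eq:gibbs}.

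\textbf{Part (b).} Let $\nu=L/(e^{2L\tau}-1)$, which is less than $\rho$ because $\tau>\tau^*$. Put $a=0$, $s=1+L/\rho$ and $b=s+2l$, where $l>0$ will be chosen below. Define $f$ by
\[
f'(w)=\begin{cases}
Lw,&w\le1,\\
\rho(s-w),&1\le w\le s,\\
\nu(s-w),&s\le w\le s+l,\\
\nu(w-b),&w\ge s+l .
\end{cases}
\]
This function is $\rho$-weakly convex and satisfies (A1) and (A2), with $\Crit=\{a,s,b\}$. The depth $h_a=f(s)-f(a)$ does not depend on $l$, while $h_b=f(s)-f(b)=\nu l^2$.

\emph{Leaving $b$ has full cost.} Let $U(w)=f(\max\{w,s\})$. It is $C^1$ and $\nu$-weakly convex, and $U'(f'-U')=0$. The function $2U'-f'$ equals $-f'$ to the left of $s$ and $f'$ to the right, so it is $L$-Lipschitz. Lemma~\ref{lem:energy} gives
\begin{equation}
\label{eq:leaveb}
V(b,a)\ge2Mh_b,\qquad V(b,s)\ge2Mh_b,\qquad V(b,y)>0\ \text{ for }y\ne b .
\end{equation}

\emph{Leaving $a$ is cheaper.} Let $y=1+\delta<s$. Let $z$ solve $\dot z=f'(z)$ on $[0,\tau]$ with $z(\tau)=y$, and put $x=z(0)\in(0,y)$. Let $\psi(t)=\sinh(Lt)$. Send two workers along $z\pm\theta\psi$ and the others along $z$. The mean path is still $z$. Since $z(t)=1$ at no more than one time, \eqref{eq:reverse} and dominated convergence show that, as $\theta\to0$, the total action is
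\[
\Phi(y)-\Phi(x)+2\theta^2\big(J_\delta+o(1)\big),\qquad
J_\delta=\tfrac12\int_0^\tau\big(\dot\psi-f''(z)\psi\big)^2dt-\rho\,\psi(\tau)^2 .
\]
We have $f''(z(t))=L$ except during a time $O(\delta)$, and $\dot\psi-L\psi=Le^{-Lt}$. Therefore
\[
\lim_{\delta\to0}J_\delta=\frac{1-e^{-2L\tau}}4\Big(L-\rho\,(e^{2L\tau}-1)\Big)<0 .
\]
Choose $\delta$ small, and then $\theta$ small. We get $I(x,y)\le\Phi(y)-\Phi(x)-\eta$ for some $\eta>0$. The paths stay to the left of $s$, so $\eta$ does not depend on $l$.

By \eqref{eq:ascent}, $V(a,x)\le\Phi(x)-\Phi(a)$. Following the ascending line from $y$ toward $s$ gives $V(y,s)\le\Phi(s)-\Phi(y)$. Also $V(s,b)=0$, by continuity. Hence
\begin{equation}
\label{eq:leavea}
V(a,b)\le2Mh_a-\eta .
\end{equation}

\emph{Selection.} Choose $l$ so that $h_a-\eta/(2M)<h_b<h_a$. Then $a$ is the unique global minimizer. Apply \eqref{eq:balance} to $A=\{a,s\}$ and $B=\{b\}$. By \eqref{eq:leaveb} and \eqref{eq:leavea},
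\[
W(b)+2Mh_b\le\min\{W(a)+2Mh_a-\eta,\ W(s)\}.
\]
So $W(a)>0$ and $W(s)>0$, which forces $W(b)=0$. By \eqref{eq:rep} and \eqref{eq:leaveb}, $W$ has no other zero.

Finally, replace $f(w)$ by $\lambda^2f(w/\lambda)$. This preserves $L$ and $\rho$, and it multiplies all costs and the gap $f(b)-f(a)$ by $\lambda^2$. A suitable $\lambda$ makes the gap equal to $\Delta$.

\textbf{Part (c).} Workers can wait at a critical point for free. So for $c\in\Crit$ and any points $y_1,\dots,y_M$ with mean $\bar y$,
\begin{equation}
\label{eq:long}
\limsup_{\tau\to\infty}I(c,\bar y)\le\sum_iV_1(c,y_i).
\end{equation}
Since $f$ is $C^2$ and not convex, there are a vector $v$ and a ball on which $v^\top\nabla^2f\,v<0$. The finitely many sets of points attracted to the different components cover this ball. So one of them is dense in a smaller ball. Let $c$ be a point of the corresponding component, and let $y$ be the center of the smaller ball.

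Take the $M$ points $y+\delta v,\ y-\delta v,\ y,\dots,y$, with $\delta$ small, and perturb them slightly. We obtain points $y_i$, all attracted to the component of $c$, with $\sum_if(y_i)<Mf(\bar y)$. By \eqref{eq:long}, and by \eqref{eq:ascent} for one worker, for all large $\tau$ we have
\[
W(\bar y)-W(c)\le I(c,\bar y)<\Phi(\bar y)-\Phi(c).
\]
This is incompatible with \eqref{eq:gibbs}. \qed

\section{Proof of Theorem~\ref{thm:wide}}
\label{app:wide}

Again set $\sigma=1$. By (G2), $b$ is the only critical point within distance $R$ of $b$. In particular, $R<D$. Applying \eqref{eq:balance} with $B=\{b\}$ gives
\begin{equation}
\label{eq:compare}
W(a)-W(b)\ge\min_{c\in\Crit\setminus\{b\}}V(b,c)-V(a,b).
\end{equation}
We bound the two terms separately.

\textbf{Leaving $a$.} Use \eqref{eq:ascent} for one worker, together with continuity along the two flow lines in (G1). This gives $V_1(a,s)\le2H_a$ and $V_1(s,b)=0$, so $V_1(a,b)\le2H_a$.

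Let $j=\lfloor Mr/D\rfloor+1\le M$. Send $j$ workers to $b$ and keep the others at $a$. Their average is $z=a+\frac jM(b-a)$, which is farther than $r$ from $a$. So $V(z,b)=0$. By \eqref{eq:long},
\begin{equation}
\label{eq:narrow}
\limsup_{\tau\to\infty}V(a,b)\le2jH_a\le2H_a\Big(\frac{Mr}D+1\Big).
\end{equation}

\textbf{Leaving $b$.} Let $p=H_b/(4D)$, and define
\[
m(u)=\begin{cases}\mu u,&0\le u\le R,\\ 0,&R<u<2D,\\ p,&u\ge2D,\end{cases}
\qquad\Psi(u)=\int_0^um .
\]
For a path $\gamma$, put $u(t)=\|\gamma(t)-b\|$. Wherever $m(u)>0$ and $\dot u>0$, projecting on the radial direction and using (G2) or (G3) gives
\[
\tfrac12\|\dot\gamma+\nabla f(\gamma)\|^2\ge\tfrac12(\dot u+m(u))^2\ge2m(u)\dot u .
\]
Elsewhere $2m(u)\dot u\le0$. Therefore
\begin{equation}
\label{eq:radial}
S(\gamma)\ge2\max\{\Psi(u(\tau))-\Psi(u(0)),\,0\}.
\end{equation}

Next we claim that
\begin{equation}
\label{eq:secant}
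\Psi(u)-\Psi(u_0)\ge p\,(u-u_0)\qquad\text{for }R/4\le u_0\le R/2\text{ and }u\ge u_0 .
\end{equation}
On $[u_0,R]$ the slope of $\Psi$ is at least $\mu R/4=H_b/(2R)\ge p$. For $R\le u\le2D$, the left side is at least $\frac34H_b\ge2Dp$. Beyond $2D$ the slope is $p$. This proves the claim.

Now let
\[
U(w)=p\,\min\big\{\max\{\|w-b\|,R/4\},\,R/2\big\}.
\]
We show that $I(x,y)\ge2M(U(y)-U(x))$. We may assume that $U(y)>U(x)$. Then $u_0=\max\{\|x-b\|,R/4\}$ is less than $R/2$, $U(x)=pu_0$, and $U(y)\le p\|y-b\|$. Since $\Psi$ is non-decreasing, \eqref{eq:radial} and \eqref{eq:secant} show that a worker starting at $x$ and ending at $y_i$ pays at least $2p(\|y_i-b\|-u_0)$. By convexity of the norm, the workers together pay at least
\[
2Mp\,(\|y-b\|-u_0)\ge2M(U(y)-U(x)).
\]
Summing over phases, for every $\tau$ and every critical point $c\ne b$,
\begin{equation}
\label{eq:widecost}
V(b,c)\ge2M(U(c)-U(b))=\frac{MpR}2=\frac{MH_bR}{8D}.
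\end{equation}
Substituting \eqref{eq:narrow} and \eqref{eq:widecost} into \eqref{eq:compare} proves the theorem. \qed

\end{document}
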